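# SHARP CONVERGENCE OF TILTED DIFFUSION SAMPLERS WITHOUT MANIFOLD ASSUMPTIONS VIA GAUSSIAN COMPARISON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shrinking the score of a pretrained diffusion model is a simple way to produce rare samples. The resulting deterministic sampler was recently shown to approach the data manifold at rate $\sigma_t^{1-\lambda}$, where $\sigma_t$ is the noise level and $\lambda$ is the tilting parameter. That result assumes that the denoiser is a slowly varying retraction onto the manifold, which fails already for a circle. We prove the rate for every data distribution on $\mathbb R^n$, with the optimal constant and the optimal tail. At each time, the distance to the rescaled support is stochastically dominated by its value for a point mass, an explicit multiple of a chi variable. A point mass also maximizes every $f$-divergence between the tilted and untilted samplers. For $\lambda\in(0,1)$, almost every trajectory converges to the support, and its normalized error has a finite limit. For data that are regular of any dimension below $n$, this limit is nonzero, so the rate is exact.

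## 1 INTRODUCTION

Synthetic outliers are useful when they are both unusual and plausible. Anonymous (2026) pursues the first goal by exponentially tilting the distribution of log-likelihoods, which leads to multiplying the diffusion score by $1-\lambda e^{-B_t}$. Here $B_t$ is the integrated noise schedule. The second goal is addressed by Theorem 4 of that paper: a trajectory of the tilted sampler is within $O(B_t^{(1-\lambda)/2})$ of a compact data manifold.

That guarantee is conditional. It requires the Tweedie denoiser to map a neighbourhood of the trajectory into the manifold, and it requires a bound on the velocity of the denoised trajectory. The first condition fails whenever the manifold has smaller dimension than the affine hull of the data (Section 6). The theorem also gives no control of the constant as the seed varies, and no lower bound. These gaps are hard to close directly, because tilting destroys the identity between the sampler's marginals and those of the forward process.

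We work with sets of seeds. As a set moves with the tilted flow, its probability under the forward marginal changes at a rate determined by the squared norm of the forward noise. This norm has the same law for all data. The result is a scalar differential inequality that is an equality for a point mass. It yields our main bound: for any data distribution with support $K$, the sampler started from the forward marginal satisfies

$$\mathbb P\big(\operatorname{dist}(\mathbf x_t,e^{-B_t}K)>r\big)\le \mathbb P\big(\Phi_t\|G\|>r\big)\qquad(r\ge0),$$

where $G\sim\mathcal N(0,I_n)$ and $\Phi_t\asymp B_t^{(1-\lambda)/2}$ is explicit. No smoothness, boundedness or moment condition is imposed, and the bound is attained.

We then turn to individual trajectories. For $\lambda\in(0,1)$ and arbitrary data, $\|\mathbf x_t-\mathbf x_0\|/\Phi_t$ converges for almost every seed. Finally, for a class of data that includes manifolds, finite sets and standard fractals, we prove the expansion $\mathbf x_t=\mathbf x_0+\Phi_t\mathbf v+o(\Phi_t)$, where $\mathbf v$ is a nonzero normal to the support.

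## 2 RELATED WORK

The closest result is Theorem 4 of Anonymous (2026), whose sampler builds on the likelihood reweighting of Mukherjee et al. (2026). Up to normalization, our scale $\Phi_t$ is the homogeneous solution in their proof. For the untilted flow, Wan et al. (2025) obtain trajectory convergence with rates under reach and small-ball conditions. In that case the marginals are known, and the expected path length can be bounded directly (see, e.g., Jiang et al., 2026, Appendix C.3.2). Cao et al. (2026) prove convergence of guided samplers to convex supports. Alieva et al. (2026) obtain an almost sure rate $\sigma_t\sqrt{|\log\sigma_t|}$ under relative score errors, for stochastic samplers and nondegenerate densities on compact $C^2$ manifolds. Their errors may depend on the state, which ours may not, but they do not treat the deterministic sampler. Our function $V$ below is a logarithmic relative of their Lyapunov function.

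It is well known that a rescaled score does not sample the tempered distribution (Du et al., 2023; Skreta et al., 2025; Goyal & Yadav, 2026). Density identities along modified flows, of the kind in Lemma 1, appear in Skreta et al. (2025) and Karczewski et al. (2025). Gao & Jiao (2026) use the Gaussian law of the averaged posterior residual to prove distribution-free estimates along untilted trajectories. The order on pairs of measures in Theorem 1 is that of Blackwell (1953). The proof of Theorem 4 adapts the bounded distortion method of hyperbolic dynamics (Bowen & Ruelle, 1975). To our knowledge, the extremality of the point mass and the trajectory asymptotics below are new.

## 3 BACKGROUND

### 3.1 Tilted Sampling Dynamics

Let $\mu$ be a probability measure on $\mathbb R^n$ with support $K$. For a continuous schedule $b>0$ on $[0,T]$, put

$$B_t=\int_0^tb(u)\,du,\qquad m_t=e^{-B_t},\qquad \sigma_t^2=1-m_t^2 .$$

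The forward marginal $p_t$ is the law of $m_tZ+\sigma_tG$, with $Z\sim\mu$ and $G\sim\mathcal N(0,I_n)$ independent. We use the same symbol for a law and its density. The tilted probability flow ODE is

$$\dot{\mathbf x}_t=-b(t)\big[\mathbf x_t+(1-\lambda_t)\nabla\log p_t(\mathbf x_t)\big].\tag{1}$$

It is run backward from the *seed* $\mathbf x_T$. The case $\lambda_t=0$ is the sampler of Song et al. (2021). The following assumption is in force throughout.

**Assumption 1** *The tilt $\lambda_t$ is continuous, and $0\le\lambda_-\le\lambda_t\le\lambda_+<1$ for constants $\lambda_\pm$.*

This covers constant score scaling. It also covers the *exponential tilt* $\lambda_t=\lambda m_t$ of Anonymous (2026), with $\lambda_-=\lambda m_T$ and $\lambda_+=\lambda$.

### 3.2 Density Evolution

Define the amplification factor and the reference scale by

$$A_t=\exp\int_t^T\frac{\lambda_u\,b(u)}{\sigma_u^2}\,du,\qquad \Phi_t=\sigma_tA_t .\tag{2}$$

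We change variables to $\mathbf y=\mathbf x_t/m_t$ and $s=\sigma_t/m_t$, and use the time $\tau=\int_t^Tb(u)\sigma_u^{-2}du\in[0,\infty)$. Primes denote $\tau$-derivatives. In these variables $\lambda$ stands for the current tilt, $\gamma=1-\lambda$, and $a=sA=\Phi_t/m_t$. Then

$$s'=-s,\qquad A'=\lambda A,\qquad a'=-\gamma a .$$

The density of $Z+sG$ is $\tilde p_\tau=(2\pi s^2)^{-n/2}e^{-V}$, where

$$V(\tau,\mathbf y)=-\log\int e^{-\|\mathbf y-\mathbf z\|^2/2s^2}\mu(d\mathbf z).$$

Equation (1) becomes

$$\mathbf y'=-\gamma s^2\nabla V(\tau,\mathbf y).\tag{3}$$

Write $\xi=(\mathbf y-\mathbf z)/s$, and let $\pi=\pi_{\tau,\mathbf y}=e^{V-\|\xi\|^2/2}\mu$ be the posterior law of $\mathbf z$. Put

$$g=\|\mathbb E_\pi\xi\|^2,\qquad c=\operatorname{tr}\operatorname{Cov}_\pi\xi,\qquad H=\mathrm{KL}(\pi\,\|\,\mu).$$

**Lemma 1 (Evolution identities)** *Equation (3) generates diffeomorphisms $\varphi_\tau$ of $\mathbb R^n$, for $\tau\ge0$. Let $J=\det D\varphi_\tau$. Along every trajectory,*

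$$2V=g+c+2H,\qquad \|\mathbf y'\|=\gamma s\sqrt g,\qquad (\log J)'=\gamma(c-n),\tag{4}$$

$$\big(\log[\tilde p_\tau(\mathbf y)\,J]\big)'=-\lambda\,(g+c-n),\tag{5}$$

$$(V/A^2)'=(\gamma c-2\lambda H)/A^2.\tag{6}$$

Appendix A.1 contains the proof. Identity (5) drives the results in law, and (6) drives the results on trajectories.

## 4 GAUSSIAN COMPARISON FOR TILTED SAMPLING

### 4.1 Problem Formulation and the Reference Model

**Definition 1 (Stochastic dominance)** *For real random variables, $X\le_{\rm st}Y$ means that $\mathbb P(X>r)\le\mathbb P(Y>r)$ for all $r$.*

Let $\chi=\|G\|$, and let $q_t$ be the law of $\mathbf x_t$ when $\mathbf x_T\sim p_T$. If $\mu=\delta_{\mathbf z}$, then (3) reads $\mathbf y'=-\gamma(\mathbf y-\mathbf z)$. Its solution is

$$\mathbf x_t=m_t\mathbf z+\Phi_tG ,\tag{7}$$

so tilting multiplies the remaining noise by $A_t$. For the exponential tilt, (2) gives

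$$\Phi_t=\Big(\frac{\sigma_T(1+m_t)}{1+m_T}\Big)^{\lambda}\sigma_t^{1-\lambda}\le2^\lambda\sigma_t^{1-\lambda},\qquad \Phi_t\asymp B_t^{(1-\lambda)/2}\quad(t\downarrow0).\tag{8}$$

Our aim is to show that no data distribution responds to tilting more strongly than this one.

### 4.2 Comparison of Probabilities

**Theorem 1 (Gaussian comparison)** *Let $\mu$ be any probability measure, $t\in(0,T]$ and $r\ge0$. For every Borel function $h:\mathbb R^n\to[0,1]$,*

$$\int h\,dp_t\le\mathbb P(\chi>r)\quad\Longrightarrow\quad\int h\,dq_t\le\mathbb P(A_t\chi>r).\tag{9}$$

*Consequently, every $f$-divergence satisfies*

$$D_f(q_t\,\|\,p_t)\le D_f\big(\mathcal N(0,A_t^2I_n)\,\|\,\mathcal N(0,I_n)\big).$$

*In particular, $\mathrm{KL}(q_t\|p_t)\le\frac n2(A_t^2-1-2\log A_t)$. A point mass attains all these bounds.*

The proof, in Appendix A.2, follows the forward probability of a set transported by the tilted flow.

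**Remark 1** *Taking $h=\mathbf 1\{\log p_t\le u\}$ gives an upper calibration of outlier strength for the sampler itself. A likelihood tail of probability $\mathbb P(\chi>r)$ is generated with probability at most $\mathbb P(\chi>r/A_t)$.*

## 5 CONVERGENCE TO THE DATA SUPPORT

Theorem 1 limits how much mass tilting can move into an unlikely event. We now apply it to the event that a sample is far from a posterior draw of its clean version.

### 5.1 Distance to the Support

**Theorem 2 (Sharp convergence for arbitrary data)** *Let $\mu$ be any probability measure, and let $\mathbf x_T\sim p_T$. For every $t\in(0,T]$,*

$$\operatorname{dist}(\mathbf x_t,m_tK)\le_{\rm st}\Phi_t\,\chi .\tag{10}$$

*The limit $\mathbf x_0=\lim_{t\downarrow0}\mathbf x_t$ exists and belongs to $K$ almost surely. For every nondecreasing convex $f:[0,\infty)\to\mathbb R$,*

$$\mathbb Ef\big(\|\mathbf x_t-m_t\mathbf x_0\|\big)\le\mathbb Ef(\Phi_t\chi).\tag{11}$$

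*Both comparisons are equalities for a point mass.*

See Appendix A.3 for the proof. In particular, $\mathbb E\|\mathbf x_t-m_t\mathbf x_0\|^2\le n\Phi_t^2$. By Gaussian concentration, the distance in (10) exceeds $\Phi_t(\sqrt n+r)$ with probability at most $e^{-r^2/2}$.

**Remark 2** *Since $p_T>0$, every almost sure statement in this paper holds for Lebesgue almost every seed. It therefore holds for $\mathbf x_T\sim\mathcal N(0,I_n)$. With that initialization, probabilities change by at most $\mathrm{TV}(p_T,\mathcal N(0,I_n))$.*

### 5.2 Rates Along Individual Trajectories

A bound at each fixed time usually loses a logarithmic factor when it is turned into an almost sure rate. For a positive tilt there is no such loss.

**Theorem 3 (Almost sure asymptotics)** *Let $\mu$ be any probability measure, and suppose $\lambda_->0$. For almost every seed, the limit*

$$\zeta=\lim_{t\downarrow0}\frac{\|\mathbf x_t-\mathbf x_0\|}{\Phi_t}$$

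*exists and is finite. If $\mathbf x_T\sim p_T$, then $\zeta\le_{\rm st}\chi$, with equality in law for a point mass.*

For the exponential tilt with $\lambda\in(0,1)$, this gives $\operatorname{dist}(\mathbf x_t,K)=O(B_t^{(1-\lambda)/2})$ almost surely, with no hypothesis on the data. The proof is in Appendix A.4. Its key step is that posterior variance expands volume, while a family of bounded trajectories has only finite volume available.

### 5.3 Exactness of the Rate

The limit $\zeta$ can vanish, as it does for nondegenerate Gaussian data. A lower bound therefore needs a condition on $\mu$. Write $\mathbb B(\mathbf z,r)$ for the open ball.

**Assumption 2** *The set $K$ is compact. There are $C_0\geq1$ and $\kappa\in(0,1)$ such that, for all $\mathbf z\in K$ and $r>0$:*

1. *(doubling) $\mu(\mathbb B(\mathbf z,2r))\le C_0\,\mu(\mathbb B(\mathbf z,r))$;*
2. *(porosity) $\mathbb B(\mathbf z,r)$ contains a ball of radius $\kappa r$ that misses $K$.*

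**Remark 3** *Assumption 2 holds if $K$ is compact and, for some $k<n$, $\mu(\mathbb B(\mathbf z,r))\asymp r^k$ for $\mathbf z\in K$ and $r\le1$. Indeed, a ball with no hole of relative size $\kappa$ would have mass at least of order $\kappa^{k-n}r^k$, which is impossible for small $\kappa$. Larger radii are covered by compactness. Examples include finite sets and compact $C^1$ submanifolds of positive codimension with density bounded above and below.*

**Theorem 4 (Exact rate and direction)** *Suppose that $\lambda_->0$ and Assumption 2 holds. For almost every seed there is $\mathbf v\ne0$ such that, as $t\downarrow0$,*

$$\mathbf x_t=\mathbf x_0+\Phi_t\mathbf v+o(\Phi_t),\qquad\operatorname{dist}(\mathbf x_t,K)=(\|\mathbf v\|+o(1))\,\Phi_t .$$

*The vector $\mathbf v$ is normal to $K$ at $\mathbf x_0$, in the sense that*

$$\langle\mathbf v,\mathbf z-\mathbf x_0\rangle\le o(\|\mathbf z-\mathbf x_0\|)\qquad(\mathbf z\to\mathbf x_0,\ \mathbf z\in K).\tag{12}$$

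*Moreover, there are $C,\theta>0$ such that the seeds with $\|\mathbf v\|<\epsilon$ have Lebesgue measure at most $C\epsilon^\theta$, for $0<\epsilon\le e^{-1}$.*

**Corollary 1** *Under the same hypotheses, $\mathbf x_0$ lies almost surely in a fixed countable union of Lipschitz graphs of dimension $n-1$. For $n=1$, it lies almost surely in a fixed countable set.*

Both statements are proved in Appendix A.5.

## 6 EXAMPLES

**Curved data.** The Tweedie denoiser has Jacobian $(m_t/\sigma_t^2)\operatorname{Cov}_\pi\mathbf z$. Since $\pi$ and $\mu$ have the same null sets, the rank of this matrix is the dimension of the affine hull of $K$. The denoiser therefore cannot map an open set into a manifold of smaller dimension. For the uniform law on a circle, the retraction hypothesis of Anonymous (2026) fails along every trajectory, while Theorems 1–4 apply. If the circle is centred at the origin, the seed $\mathbf x_T=0$ never moves. Thus the exceptional null set cannot be removed.

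**Optimality among manifolds.** If $K\subset\mathbb B(0,\epsilon)$, then $\|\mathbf y'+\gamma\mathbf y\|\le\gamma\epsilon$. Hence the distance in (10) tends in law to $\Phi_t\chi$ as $\epsilon\to0$. The bound cannot be improved even within the class of smooth manifolds of a given dimension.

**Size of the constant.** Anonymous (2026) reports experiments at $\lambda=0.12$. At noise level $\sigma_t=0.01$, (8) gives $A_t\le200^{0.12}<1.9$. The distance to $m_tK$ is then dominated by $1.9$ times the norm of the forward noise, for all data.

**Fractal data.** The middle-thirds Cantor measure and the natural measure on the planar Sierpiński gasket satisfy Remark 3. The untilted sampler started from $p_T$ reproduces both exactly. For every exponential tilt $\lambda\in(0,1)$, Corollary 1 shows that the output is purely atomic in the first case. In the second, it is carried by a set of dimension at most $1<\log3/\log2$. In both cases the output is singular to $\mu$, so it is not a reweighting of the data.

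## 7 CONCLUSION

A point mass is the extreme case of tilted probability flow sampling, both for distributional shift and for distance to the data. This gives an optimal convergence guarantee that needs no geometric hypothesis. The same rate holds along almost every trajectory, and it is exact for regular lower-dimensional data. Our results concern exact scores in continuous time. Theorems 3 and 4 require a positive tilt, so at $\lambda=0$ we obtain the rate only in law. Comparison principles for learned scores and discrete samplers remain to be found.

## REFERENCES

A. Alieva, G. Iyer, A. Novikov, and L. Ryzhik. Support recovery of diffusion models under the manifold hypothesis. arXiv:2611.18738, 2026.

Anonymous. Score-based outlier generation without retraining via likelihood reweighting. Submitted to ICLR 2027, 2026.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272, 1953.

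R. Bowen and D. Ruelle. The ergodic theory of Axiom A flows. *Inventiones Mathematicae*, 29:181–202, 1975.

R. Cao, Y. Wu, and N. Chandramoorthy. On the robustness of distribution support under diffusion guidance. arXiv:2605.07220, 2026.

Y. Du et al. Reduce, reuse, recycle: Compositional generation with energy-based diffusion models and MCMC. In *ICML*, 2023.

Y. Gao and Y. Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978, 2026.

K. Goyal and S. Yadav. Tempering does not commute with diffusion: Posterior-covariance geometry of noisy scores. arXiv:2611.41505, 2026.

J. Jiang, Z. Zang, and Z. Yu. Continued training of continuous language flows with token identity squared supervision. arXiv:2611.07721, 2026.

R. Karczewski, M. Heinonen, and V. Garg. Devil is in the details: Density guidance for detail-aware generation with flow models. arXiv:2502.05807, 2025.

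A. Mukherjee, T. Milne, K. Y.-C. Lui, S. Hazlewood, and J. Liu. Score-based outlier generation via controlling the Radon–Nikodym derivative. arXiv:2609.12113, 2026.

M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

M. Skreta et al. Feynman–Kac correctors in diffusion: Annealing, guidance, and product of experts. In *ICML*, 2025.

Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. In *ICLR*, 2021.

Z. Wan, Q. Wang, G. Mishne, and Y. Wang. Elucidating flow matching ODE dynamics via data geometry and denoisers. arXiv:2412.18730, 2025.

## A PROOFS

We use the variables of Section 3.2 throughout. Note that $A(0)=1$ and, for $h\ge0$,

$$e^{\lambda_-h}\le\frac{A(\tau+h)}{A(\tau)}\le e^h,\qquad e^{-h}\le\frac{a(\tau+h)}{a(\tau)}\le e^{-(1-\lambda_+)h}.\tag{13}$$

### A.1 Evolution Identities

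**Proof of Lemma 1:** The derivatives of the Gaussian kernel are bounded, locally uniformly in $s>0$. Hence $V$ is smooth for every $\mu$, and differentiation under the integral gives

$$\nabla V=\frac{\mathbb E_\pi\xi}{s},\qquad\nabla^2V=\frac{I-\operatorname{Cov}_\pi\xi}{s^2},\qquad\partial_\tau V=\mathbb E_\pi\|\xi\|^2=g+c.\tag{14}$$

The definition of $\pi$ gives $H=V-\frac12\mathbb E_\pi\|\xi\|^2$. This proves the first two identities in (4).

Choose $\rho$ with $\mu(\mathbb B(0,\rho))\ge1/2$. Since $H\ge0$,

$$\|\mathbf y'\|^2\le2s^2V\le(\|\mathbf y\|+\rho)^2+2s^2\log2 .$$

The vector field is smooth in $\mathbf y$ and has linear growth. Its flow therefore exists in both directions on bounded time intervals and consists of diffeomorphisms. Liouville's formula and (14) give the last identity in (4).

Along a trajectory, $V'=g+c-\gamma g=\lambda g+c$. Thus

$$\big(\log[\tilde p_\tau J]\big)'=n-\lambda g-c+\gamma(c-n)=-\lambda(g+c-n).$$

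Finally, (4) gives $V'-2\lambda V=\gamma c-2\lambda H$, which is (6). ∎

### A.2 Gaussian Comparison

**Proof of Theorem 1:** The assertions are invariant under the change from $\mathbf x$ to $\mathbf y$. Let $\tau_1$ correspond to $t$, and put $p=\tilde p_{\tau_1}$ and $q=(\varphi_{\tau_1})_\#\tilde p_0$. Both have positive densities.

*Step 1: sets.* Let $h=\mathbf 1_E$. If $E$ or its complement is Lebesgue null, (9) is immediate. Otherwise, put $E_\tau=\varphi_\tau(\varphi_{\tau_1}^{-1}E)$ and

$$\alpha(\tau)=\tilde p_\tau(E_\tau)=\int_{E_0}\tilde p_\tau(\varphi_\tau\mathbf w)\,J(\tau,\mathbf w)\,d\mathbf w\in(0,1).$$

Then $\alpha(0)=q(E)$ and $\alpha(\tau_1)=p(E)$.

We have $(g+c)(\mathbf y)=\mathbb E[\chi^2\mid Z+sG=\mathbf y]$. By (5), the $\tau$-derivative of the integrand thus has $L^1$ norm at most $2n$. Fubini's theorem shows that $\alpha$ is Lipschitz and that, for almost every $\tau$,

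$$-\alpha'(\tau)=\lambda\,\mathbb E\big[(\chi^2-n)\mathbf 1_F\big],\qquad F=\{Z+sG\in E_\tau\}.$$

Define $\varrho(\tau)\in(0,\infty)$ by $\mathbb P(\chi>\varrho)=\alpha(\tau)$. The events $F$ and $\{\chi>\varrho\}$ have equal probability, and $(\chi^2-\varrho^2)(\mathbf 1_{\{\chi>\varrho\}}-\mathbf 1_F)\ge0$. Therefore

$$\mathbb E\big[(\chi^2-n)\mathbf 1_F\big]\le\int_\varrho^\infty(u^2-n)k(u)\,du=\varrho\,k(\varrho).$$

Here $k(u)\propto u^{n-1}e^{-u^2/2}$ is the density of $\chi$, and we used $\frac{d}{du}(uk)=(n-u^2)k$.

The function $\varrho$ is locally Lipschitz, and $-\alpha'=k(\varrho)\varrho'$. Hence $\varrho'\le\lambda\varrho$, so $\varrho(\tau_1)\le A_t\varrho(0)$. The hypothesis of (9) says that $\varrho(\tau_1)\ge r$. We conclude that

$$q(E)=\mathbb P(\chi>\varrho(0))\le\mathbb P(A_t\chi>r).$$

*Step 2: functions.* Since $p$ has no atoms, there is a set $E$ with $p(E)=\int h\,dp$ that consists of a strict superlevel set of $q/p$ and part of the corresponding level set. The Neyman–Pearson lemma gives $\int h\,dq\le q(E)$. Now apply Step 1.

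*Step 3: divergences.* Let $p_*=\mathcal N(0,I_n)$ and $q_*=\mathcal N(0,A_t^2I_n)$. By Step 1, for each Borel set $E$ there is a set $E_*=\{\|\mathbf x\|>r\}$, with $r\in[0,\infty]$, such that $p_*(E_*)=p(E)$ and $q_*(E_*)\ge q(E)$. For every real $u$, it follows that

$$\mathbb E_p(q/p-u)_+=\sup_E\big[q(E)-u\,p(E)\big]\le\mathbb E_{p_*}(q_*/p_*-u)_+ .$$

Both likelihood ratios have mean one. For variables with equal means, these inequalities are equivalent to the convex order (Shaked & Shanthikumar, 2007, Section 3.A). Thus $\mathbb E_pf(q/p)\le\mathbb E_{p_*}f(q_*/p_*)$ for all convex $f$.

For a point mass, (7) shows that $(q_t,p_t)$ is an affine image of $(q_*,p_*)$. The divergence bounds are then equalities, and (9) is attained by exteriors of balls. ∎

### A.3 Distance to the Support

**Proof of Theorem 2:** Given $\mathbf y(\tau)$, draw $Z_\tau$ from $\pi_{\tau,\mathbf y(\tau)}$. The function $h(\mathbf y)=\pi_{\tau,\mathbf y}(\|\xi\|>r)$ satisfies $\int h\,d\tilde p_\tau=\mathbb P(\chi>r)$. Theorem 1 therefore gives

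$$\|\mathbf y(\tau)-Z_\tau\|\le_{\rm st}a(\tau)\chi.\tag{15}$$

Since $Z_\tau\in K$, multiplication by $m_t$ proves (10).

Let $\ell(\tau)=\int_\tau^\infty\|\mathbf y'(u)\|\,du$ be the remaining length. By (4),

$$\frac{\ell(\tau)}{a(\tau)}\le\int_\tau^\infty\mathbb E\Big[\frac{\|\mathbf y(u)-Z_u\|}{a(u)}\,\Big|\,\mathbf y(u)\Big]\,\frac{\gamma(u)a(u)}{a(\tau)}\,du .$$

The weights $\gamma(u)a(u)/a(\tau)$ integrate to one, because $a'=-\gamma a$ and $a\to0$. Jensen's inequality and (15) give $\mathbb Ef(\ell(\tau))\le\mathbb Ef(a(\tau)\chi)$ for nondecreasing convex $f$.

In particular, $\ell(0)<\infty$ almost surely. So $\mathbf y(\tau)$ converges, and its limit is $\mathbf x_0$ because $m_t\to1$. By (15), $\operatorname{dist}(\mathbf y(\tau),K)\to0$ in probability, so $\mathbf x_0\in K$. The bound $\|\mathbf x_t-m_t\mathbf x_0\|\le m_t\ell(\tau)$ proves (11). Equality for a point mass follows from (7). ∎

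### A.4 Almost Sure Asymptotics

**Proof of Theorem 3:** We have $1-m_t\le\sigma_t^2=o(\Phi_t)$ and $a/\Phi_t\to1$. It therefore suffices to study $\|\mathbf y(\tau)-\mathbf x_0\|/a(\tau)$. Implied constants may depend on the seed. Put $\varepsilon(\tau)=(1+\tau)/A(\tau)^2$.

*Step 1: the accumulated posterior variance grows at most linearly.* Let $S_N$ be the set of initial points whose trajectories stay in $\mathbb B(0,N)$. By Theorem 2, the sets $S_N$ cover almost all of $\mathbb R^n$. For each integer $j\ge0$,

$$\int_{S_N}J(j,\mathbf w)\,d\mathbf w=\operatorname{vol}\varphi_j(S_N)\le\operatorname{vol}\mathbb B(0,N).$$

Hence $\sum_je^{-j}J(j,\mathbf w)<\infty$ almost everywhere, and $\log J(j,\mathbf w)\le j$ for large $j$. By (4), $\int_0^j\gamma c\le(n+1)j$ for large $j$. Since $c\ge0$, we get $\int_0^\tau\gamma c=O(1+\tau)$. Summing over unit intervals and using (13) gives

$$\int_\tau^\infty\gamma c\,A^{-2}\,du=O(\varepsilon(\tau)).\tag{16}$$

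*Step 2: the normalized energy converges.* Put $W=2V/A^2\ge0$. By (6),

$$W(\tau)+4\int_0^\tau\lambda HA^{-2}\,du=W(0)+2\int_0^\tau\gamma cA^{-2}\,du .$$

The right side converges by (16). The integral on the left is nondecreasing and bounded, so it converges too. Hence $W$ has a finite limit, which we call $\zeta^2$ with $\zeta\ge0$. With $\delta=(c+2H)/A^2$, we obtain

$$W(\tau)\ge\zeta^2-O(\varepsilon(\tau)),\qquad\int_0^\infty\delta\,du<\infty,\qquad g/A^2=W-\delta .\tag{17}$$

In particular, $\|\mathbf y'\|\le\gamma a\sqrt W$. Integrating gives

$$\|\mathbf y(\tau)-\mathbf x_0\|\le\ell(\tau)\le(\zeta+o(1))\,a(\tau).\tag{18}$$

*Step 3: the matching lower bound.* Fix $h>0$. By (17), we can choose $u=u(\tau)\in[\tau+h,\tau+h+1]$ with $\delta(u)\to0$. By (13), $H(u)=o(A(\tau)^2)$.

Let $\hat\pi=\pi_{u,\mathbf y(u)}$. Jensen's inequality, in the form of the Gibbs variational principle, gives

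$$V(\tau,\mathbf y(\tau))\le\frac{\mathbb E_{\hat\pi}\|\mathbf y(\tau)-\mathbf z\|^2}{2s(\tau)^2}+H(u).$$

By (4), $\mathbb E_{\hat\pi}\|\mathbf y(u)-\mathbf z\|^2\le a(u)^2W(u)$. Minkowski's inequality and (18) at time $u$ then give

$$\big(\mathbb E_{\hat\pi}\|\mathbf y(\tau)-\mathbf z\|^2\big)^{1/2}\le\|\mathbf y(\tau)-\mathbf x_0\|+(2\zeta+o(1))\,a(u).$$

Multiply the variational bound by $2/A(\tau)^2$ and let $\tau\to\infty$. By (13),

$$\zeta\le\liminf_{\tau\to\infty}\frac{\|\mathbf y(\tau)-\mathbf x_0\|}{a(\tau)}+2\zeta e^{-(1-\lambda_+)h}.$$

Letting $h\to\infty$ and using (18) proves that the normalized error tends to $\zeta$.

*Step 4: the law of the limit.* Almost surely, $\int_0^1\sum_j\delta(j+u)\,du<\infty$. By Fubini's theorem, there is a deterministic $u\in[0,1]$ such that $\delta(\tau_j)\to0$ almost surely along $\tau_j=j+u$.

Conditionally on the seed, the vector $(\mathbf y(\tau_j)-Z_{\tau_j})/a(\tau_j)$ has a mean of norm $\sqrt{W-\delta}\to\zeta$. Its total variance is $c/A^2\le\delta\to0$. Its norm therefore tends to $\zeta$ in probability. The domination (15) passes to the limit and gives $\zeta\le_{\rm st}\chi$. Equality for a point mass follows from (7). ∎

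### A.5 Exactness of the Rate

Assume the hypotheses of Theorem 4. Write $d=\operatorname{dist}(\mathbf y,K)$ and $R=d/s$.

**Lemma 2 (Posterior bounds)** *There is a constant $C$, independent of $\tau\ge0$ and $\mathbf y$, such that*

$$\mathbb E_\pi e^{(\|\xi\|^2-R^2)/4}\le(2+R)^C,\qquad g+c\le R^2+C\log(2+R),$$

$$R^2\le2V\le R^2+C\big(\tau+\log(2+R)\big).$$

**Proof:** Let $\mathbf z_*\in K$ be nearest to $\mathbf y$, and let $\mathbb B_*=\mathbb B(\mathbf z_*,s/(1+R))$. We have $\|\xi\|\ge R$ on $K$ and $\|\xi\|^2\le R^2+3$ on $\mathbb B_*$. Hence

$$e^{-(R^2+3)/2}\mu(\mathbb B_*)\le e^{-V}\le e^{-R^2/2}.$$

Put $\beta=\log_2C_0$. Enlarging a ball centred on $K$ by a factor $N\ge1$ multiplies its mass by at most $C_0N^\beta$. Comparison with a ball containing $K$ gives $\mu(\mathbb B_*)\ge C^{-1}(s/(1+R))^\beta$. Since $s=s(0)e^{-\tau}$, this proves the bounds on $V$.

For an integer $j\ge0$, the shell $\{j\le\|\xi\|^2-R^2<j+1\}$ lies in $\mathbb B(\mathbf z_*,(2R+j+1)s)$. Its posterior mass is therefore at most $Ce^{-j/2}(1+R)^{2\beta}(1+j)^\beta$. Summing against $e^{(j+1)/4}$ gives the exponential bound. Jensen's inequality then gives the bound on $g+c$. ∎

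**Proof of Theorem 4:** We show that almost every trajectory leaves a neighbourhood of $K$ of width comparable to $s$, and never returns.

*Step 1: escape is permanent.* The function $d(\tau)$ is locally Lipschitz, with $|d'|\le\gamma s\sqrt g$. By Lemma 2, at almost every time with $R>0$,

$$(\log R)'\ge1-\frac{\gamma\sqrt g}{R}\ge\lambda-\frac{C\log(2+R)}{R^2}.\tag{19}$$

Choose $R_*\ge2$ so that $C\log(2+R)/R^2\le1/R\le\lambda_-/2$ for all $R\ge R_*/2$. If $R(\tau_1)\ge R_*$, then

$$R(\tau)\ge R(\tau_1)\,e^{\lambda_-(\tau-\tau_1)/2}\qquad(\tau\ge\tau_1).\tag{20}$$

Thus $\int_{\tau_1}^\infty R^{-1}\le2/(\lambda_-R_*)\le1$. Integrating (19) gives

$$\frac{d(\tau)}{a(\tau)}=\frac{R(\tau)}{A(\tau)}\ge\frac{R_*}{eA(\tau_1)}\ge e^{-1-\tau_1}\qquad(\tau\ge\tau_1).\tag{21}$$

*Step 2: bounded distortion.* Put $M=2R_*/\kappa$ and $N_\tau(r)=\{\mathbf y:\operatorname{dist}(\mathbf y,K)<rs(\tau)\}$. By (20), a trajectory in $N_\tau(M)$ at time $\tau$ was in $N_u(M)$ at every time $u\le\tau$.

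Let $\omega_\tau$ be the density of the image of Lebesgue measure under $\varphi_\tau$, and let $\psi_u=\varphi_u\circ\varphi_\tau^{-1}$. By (4),

$$\log\omega_\tau(\mathbf y)=\int_0^\tau\gamma(u)\big[n-c(u,\psi_u\mathbf y)\big]\,du .$$

By (14), the Jacobian of the vector field is symmetric and at least $-\gamma I$. Hence $\|D\psi_u\|\le a(u)/a(\tau)$.

Differentiating the posterior gives $\nabla c=-s^{-1}\mathbb E_\pi[\bar\xi\,\|\bar\xi\|^2]$, where $\bar\xi=\xi-\mathbb E_\pi\xi$. By the exponential bound in Lemma 2, $\|\nabla c\|\le C_M/s(u)$ on $N_u(M)$. Therefore, on $N_\tau(M)$,

$$\|\nabla\log\omega_\tau\|\le\frac{C_M}{s(\tau)}\int_0^\tau\frac{A(u)}{A(\tau)}\,du\le\frac{C_M}{\lambda_-s(\tau)}.\tag{22}$$

*Step 3: almost every trajectory escapes.* Take a maximal $s$-separated subset $\{\mathbf z_i\}$ of $K$. The balls $\mathbb B(\mathbf z_i,Ms)$ lie in $N_\tau(M)$, cover $N_\tau(R_*)$, and overlap at most $(2M+1)^n$ times. By porosity, each contains a ball of radius $2R_*s$ that misses $K$. The concentric ball of half that radius lies in $N_\tau(M)\setminus N_\tau(R_*)$.

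By (22), $\omega_\tau$ varies on each $\mathbb B(\mathbf z_i,Ms)$ by a factor bounded independently of $i$ and $\tau$. Let $U_\tau(r)=\int_{N_\tau(r)}\omega_\tau$, which is the volume of the initial points with $R(\tau)<r$. By Step 2, $U_\tau(M)$ is nonincreasing in $\tau$. It is finite because $K$ is compact. Summing over $i$ gives $U_\tau(R_*)\le C\,[U_\tau(M)-U_\tau(R_*)]$.

Put $h=(2/\lambda_-)\log(M/R_*)$. By (20),

$$U_{\tau+h}(M)\le U_\tau(R_*)\le\frac{C}{1+C}\,U_\tau(M).$$

It follows that $U_\tau(R_*)\le C'e^{-\theta\tau}$ for some $C',\theta>0$. Thus almost every trajectory reaches $R\ge R_*$.

Since $d\le\|\mathbf y-\mathbf x_0\|$, (21) shows that $\zeta>0$ almost everywhere. It also shows that $\{\zeta<e^{-1-\tau}\}$ has volume at most $C'e^{-\theta\tau}$. This gives the last assertion of the theorem once we know that $\|\mathbf v\|=\zeta$.

*Step 4: the direction converges.* Fix an escaping seed for which (17) and (18) hold, and keep the notation of Appendix A.4. By (18) and (21), $R\asymp A\le e^\tau$ for large $\tau$. Lemma 2 gives $(d/a)^2=W+O(\varepsilon)$. Hence $d/a\to\zeta$, and (17) gives $d/a\ge\zeta-O(\varepsilon)$.

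In the other direction, (19) gives $(\log(d/a))'\ge-O(\varepsilon)$. By (13), both $\int_\tau^\infty\varepsilon$ and $\sup_{u\ge\tau}\varepsilon(u)$ are $O(\varepsilon(\tau))$. Integrating to infinity yields $d/a\le\zeta+O(\varepsilon)$. Thus both $d/a$ and $\sqrt W$ equal $\zeta+O(\varepsilon)$. With $r=\|\mathbf y-\mathbf x_0\|$, we obtain

$$a\,(\zeta-O(\varepsilon))\le d\le r\le\ell\le a\,(\zeta+O(\varepsilon)).\tag{23}$$

Let $\mathbf e=(\mathbf y-\mathbf x_0)/r$. Then

$$r^2\|\mathbf e'\|^2=\|\mathbf y'\|^2-(r')^2\le2\|\mathbf y'\|\,(\|\mathbf y'\|+r').$$

The last factor is nonnegative, and its integral over $[\tau,\infty)$ is $\ell-r=O(a\varepsilon)$. On $[\tau,\tau+1]$ we have $r\asymp a(\tau)$ and $\|\mathbf y'\|=O(a(\tau))$. Therefore $\int_\tau^{\tau+1}\|\mathbf e'\|^2=O(\varepsilon(\tau))$.

Since $\sum_j\sqrt{\varepsilon(j)}<\infty$, the Cauchy–Schwarz inequality shows that $\mathbf e$ converges. Put $\mathbf v=\zeta\lim\mathbf e$. The two expansions follow from (23), because $\mathbf x_t-\mathbf y=o(\Phi_t)$ and $a/\Phi_t\to1$.

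*Step 5: normality.* Let $\mathbf z_j\in K\setminus\{\mathbf x_0\}$ tend to $\mathbf x_0$, and put $\mathbf u_j=(\mathbf z_j-\mathbf x_0)/\|\mathbf z_j-\mathbf x_0\|$. Fix $N>0$. For large $j$, choose $\tau_j$ with $a(\tau_j)=N\|\mathbf z_j-\mathbf x_0\|$. Dividing $\|\mathbf y(\tau_j)-\mathbf z_j\|\ge d(\tau_j)$ by $\|\mathbf z_j-\mathbf x_0\|$ gives

$$\|N\mathbf v-\mathbf u_j\|\ge N\|\mathbf v\|-o(1).$$

Squaring yields $\limsup_j\langle\mathbf v,\mathbf u_j\rangle\le1/(2N)$. Letting $N\to\infty$ proves (12). ∎

**Proof of Corollary 1:** We use the classical cone argument. For $\mathbf u$ in a countable dense set of unit vectors and an integer $j\ge1$, let $K_{\mathbf u,j}$ be the set of $\mathbf x\in K$ such that

$$\langle\mathbf u,\mathbf z-\mathbf x\rangle\le\tfrac12\|\mathbf z-\mathbf x\|\qquad\text{for all }\mathbf z\in K\cap\mathbb B(\mathbf x,1/j).$$

By (12), $\mathbf x_0$ belongs almost surely to one of these sets. Split each $K_{\mathbf u,j}$ into finitely many pieces of diameter less than $1/j$. Any two points of one piece satisfy $|\langle\mathbf u,\mathbf z-\mathbf x\rangle|\le\frac12\|\mathbf z-\mathbf x\|$. Each piece is therefore a Lipschitz graph over a subset of $\mathbf u^\perp$. When $n=1$, it contains at most one point. ∎
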